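\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\W}{\mathbf W}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\TK}{\mathrm{TK}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ErrT}{\mathrm{ErrT}}
\newcommand{\ErrR}{\mathrm{ErrR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Over-Ranked Tensor Regression at Proportional Sample Size:\\ Closed-Form Errors and Oracle Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

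\begin{abstract}
We study least-squares tensor regression when the fitted rank exceeds the true rank and the sample size is proportional to the number of parameters. For cubical Gaussian covariates of any order $M\ge3$ and a strong signal, we determine the limiting training and test errors of the global fit, all the way to the interpolation threshold. Both are given by one explicit scalar minimization. They are the same for CP and Tucker models, and they differ from what parameter counting predicts. We then prove that averaging removes the entire cost of the surplus rank. As the number of subsamples grows, the average of over-ranked fits attains the test error of a single fit that knows the true rank and uses all the data. This holds for every subsample fraction below one at which the individual fits are overdetermined.
\end{abstract}

\section{Introduction}
Regression with a low-rank tensor coefficient \cite{zhou,li} requires a choice of rank, and the true rank is rarely known. The effect of this choice can be measured by the optimism, which is the gap between test and training error \cite{efron}. When the covariates are random \cite{rosset}, the gap departs most from classical theory in the proportional regime, where the sample size is comparable to the number of parameters \cite{hastie}.

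Shi, Chi and Luo \cite{shi} brought this viewpoint to CP and Tucker regression. They give conditions under which the optimism is smallest at the true rank, and they bound the optimism of an average of subsample fits. Two questions lie behind their work. What does a surplus rank cost, and how much of that cost does averaging recover? Their formulas treat the factor matrices as fixed features of a kernel regression. A rank-$r$ CP model for tensors of order $M$ and side $d$ has $r$ such features but about $rMd$ parameters, so the cost of learning the factors is left open.

For learned factors, error rates are known up to constants \cite{rauhut}, also when the rank is too large \cite{luozhang}. Exact limits are harder, because the surplus components fit noise and their loss resembles a spin glass. Exact results for nonconvex empirical risks, such as \cite{saeed}, concern landscapes with few near-minimizers. Ground states are known when the objective is a Gaussian field, as for the best rank-one approximation of a Gaussian tensor \cite{dartois,bates,stojnic,chenmourrat}. A residual sum of squares is not a Gaussian field. For the closest model, a system of random polynomial equations, there are replica predictions \cite{urbani} and rigorous bounds that do not match in general \cite{montanarisubag}.

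This paper answers both questions in the proportional regime, for cubical tensors and a strong signal. Theorems~\ref{thm:cp} and~\ref{thm:tucker} give the training and test errors in closed form. Theorem~\ref{thm:ens} gives the test error of a subsample ensemble and shows that a large ensemble pays nothing for the surplus rank. Linear models behave differently, since averaging overdetermined least-squares fits never improves on the full-sample fit of the same model \cite{lejeune,patil}. To our knowledge these theorems are new, even for a rank-one fit to pure noise.

Section~2 fixes the setting. Sections~3 and~4 treat CP and Tucker regression, and Section~5 treats ensembles. Section~6 evaluates the formulas in an example, and Section~7 discusses their scope. All proofs are in the Supplementary Material.

\section{Preliminaries}
\subsection{Notation}
Tensors lie in $(\mathbb R^d)^{\otimes M}$, with the Frobenius inner product and norm. We write $T_{(m)}$ for the mode-$m$ unfolding and $\times_m$ for the mode-$m$ product, and we abbreviate $T\times_1N_1\cdots\times_MN_M$ to $T\times(N_m)$. The set $\CP_r$ consists of sums of $r$ outer products. The set $\TK_r$ consists of tensors whose unfoldings all have rank at most $r$, so $\CP_r\subset\TK_r$. Constants $c,C>0$ do not depend on $n$ and may change between lines.

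\subsection{Optimism Theory}
We observe $y_i=\ip{X_i}{B}+\epsilon_i$ for $i\le n$. The $X_i$ have independent standard Gaussian entries, and the $\epsilon_i\sim N(0,\sigma^2)$ are independent of each other and of the $X_i$. Put $\X T=(\ip{X_i}{T})_{i\le n}$. The training error, test error and expected optimism of an estimator are
\[
\ErrT=\tfrac1n\|y-\X\hat B\|^2,\qquad \ErrR=\sigma^2+\|\hat B-B\|^2,\qquad \mathrm{OptR}=\E(\ErrR-\ErrT).
\]
For a correct linear model with $\nu n$ parameters, $\nu<1$, the two errors tend to $\sigma^2(1-\nu)$ and $\sigma^2/(1-\nu)$.

\subsection{Tensor Regression}
The least-squares infimum over $\CP_r$ need not be attained. We therefore call $\hat B_r$ a rank-$r$ CP fit if it is a measurable function of the sample, lies in $\CP_r$, and has residual sum of squares within $\sigma^2$ of that infimum. Tucker fits are defined in the same way with $\TK_r$. All factors are estimated, and no norm constraint or penalty is imposed.

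\section{CP Regression}
\begin{assumption}\label{ass}
The integers $M\ge3$ and $r\ge R\ge0$ are fixed, and $Md/n\to\gamma>0$ with $r\gamma<1$. Every unfolding of $B$ has rank $R$. If $R\ge1$, the smallest nonzero singular value $s$ among the unfoldings satisfies $s/\sigma\to\infty$ and $\|B\|=O(s)$.
\end{assumption}

The condition $r\gamma<1$ says that there are fewer parameters than observations. The ratio $s/\sigma$ may grow arbitrarily slowly. Write
\[
k=r-R,\qquad \phi=R\gamma,\qquad \nu=\frac{k\gamma}{1-\phi}\in[0,1).
\]
Thus $\nu$ is the number of surplus parameters per residual degree of freedom of the true model. For $\nu>0$ define
\begin{equation}\label{eq:rho}
\rho=\min_{0<u\le1}\Big(\frac Mu-M+1\Big)\big(1-(1-u)^\nu\big),\qquad
\tau=\frac{\rho\,(1-q)^\nu}{1-\rho},
\end{equation}
where $q$ is the minimizer. Lemma~\ref{lem:scalar} shows that $q$ is unique and that $0<q,\rho<1$. For $\nu=0$ set $\rho=\tau=0$.

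\begin{theorem}\label{thm:cp}
(Training and Test Error of CP Regression) Under Assumption~\ref{ass}, if $B\in\CP_R$, every rank-$r$ CP fit satisfies
\begin{equation}\label{eq:main}
\frac{\ErrT}{\sigma^2}\to\mathsf T_r(\gamma):=(1-\phi)(1-\rho),\qquad
\frac{\ErrR}{\sigma^2}\to\mathsf E_r(\gamma):=\frac{1+\tau}{1-\phi}
\end{equation}
in $L^1$. In particular $\mathrm{OptR}/\sigma^2\to\mathsf E_r(\gamma)-\mathsf T_r(\gamma)$.
\end{theorem}

The true components act like $\phi n$ linear parameters. The surplus components then explain a fraction $\rho$ of the remaining noise, where equally many linear parameters would explain a fraction $\nu$. The next lemma shows that this fraction is attained. The matching upper bound comes from Section~4.

\begin{lemma}\label{lem:fit}
(Fitting Pure Noise) Let $kMd/n\to\nu\in(0,1)$, and let $\mathbf 1=(1,\dots,1)$. There is a constant $C$ such that
\[
\inf\big\{\|\mathbf 1-\X S\|^2:\ S\in\CP_k,\ \|S\|\le C\big\}\le n(1-\rho)+o_p(n).
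\]
\end{lemma}

The proof plants a tensor in the design at exactly the strength where it becomes detectable, and builds $S$ from the posterior means of its factors. Transferring results from an undetectable planted model goes back to \cite{achlioptas}. For Gaussian fields, the link between a critical temperature and the ground state appears in \cite{subag,jagannath}. We locate the threshold by the Hamilton--Jacobi method of \cite{mourrat,cmx}.

\begin{proposition}\label{prop}
(Rank Selection) Suppose Assumption~\ref{ass} holds with $r=r_{\max}$, and $B\in\CP_R$ with $R\ge1$. For large $n$, the expected optimism over $1\le r\le r_{\max}$ is uniquely minimized at $r=R$. With probability tending to one, the AIC $n\log\ErrT+2rMd$ is smaller at every $r\in(R,r_{\max}]$ than at $R$.
\end{proposition}

The first statement extends the main conclusion of \cite{shi} to learned factors in this regime. The second agrees with the failure of AIC in their CP experiments.

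\begin{remark}
As $\nu\to0$, the ratio $\rho/\nu$ tends to $\min_u(M/u-M+1)\log\frac1{1-u}$. This is the squared ground state energy of the spherical $M$-spin model \cite{auffinger}, about $2.746$ for $M=3$. Formula \eqref{eq:rho} continues that constant to every sample size above the number of parameters.
\end{remark}

\section{Tucker Regression}
A Tucker fit has a free core and can mix true and surplus directions. Let $U_m$ be an orthonormal basis of the column space of $B_{(m)}$. Define the cone
\[
\mathcal C_k=\big\{Z\times([U_m,V_m]):\ Z\in(\mathbb R^{R+k})^{\otimes M},\ V_m^\top V_m=I_k,\ U_m^\top V_m=0\big\}.
\]
The following bound holds for all cores at once.

\begin{lemma}\label{lem:core}
(Exponential Moment Bound for Arbitrary Cores) Let $G$ be a standard Gaussian tensor. For fixed $u\in(0,1)$ and $0<\beta=O(\sqrt d)$,
\[
\log\E\exp\Big(\beta\max_{S\in\mathcal C_k,\,\|S\|=1}\ip GS\Big)\le\frac{\beta^2}2\Big(\frac Mu-M+1\Big)-\frac{kMd}2\log(1-u)+o(d).
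\]
\end{lemma}

For rank one, this type of comparison is due to Stojnic \cite{stojnic}. For general cores the required covariance inequality fails when the overlap matrices are not symmetric. We exclude such overlaps by a perturbation, following the idea of Panchenko \cite{panvector}. See also \cite{matrixgordon} for Gaussian comparison with matrix variables.

\begin{theorem}\label{thm:tucker}
(Training and Test Error of Tucker Regression) Under Assumption~\ref{ass}, every Tucker fit of rank $(r,\dots,r)$ satisfies \eqref{eq:main} in $L^1$. Proposition~\ref{prop} also holds for Tucker fits, without the condition $B\in\CP_R$.
\end{theorem}

Hence a free core fits no more noise, to leading order, than $k$ orthogonal rank-one terms.

\begin{remark}
Both model classes are invariant under invertible mode products. All our results therefore cover Gaussian designs with an invertible Kronecker covariance having factors $\Sigma_m$. Assumption~\ref{ass} is then imposed on $B\times(\Sigma_m^{1/2})$, and $\ErrR$ is the prediction error under that design.
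\end{remark}

\section{Ensemble Regression}
In this section the fits are either Tucker fits, or CP fits with $B\in\CP_R$. The extra error $\hat B_r-\hat B_R$ has squared norm $\sigma^2\tau/(1-\phi)$ in the limit. Its direction, however, cannot be predicted once any fixed fraction of the sample is withheld.

\begin{lemma}\label{lem:chaos}
(Unpredictability of the Surplus Error) Let Assumption~\ref{ass} hold. Let $\mathcal P\subset\{1,\dots,n\}$ be independent of the data and uniform given its size, with $|\mathcal P|/n\to\pi>0$ in probability. Let $\Theta$ be a tensor with $\|\Theta\|\le1$ that depends only on $\mathcal P$, the observations outside $\mathcal P$, and independent randomness. Then $\ip{\Theta}{\hat B_r-\hat B_R}=o_p(\sigma)$.
\end{lemma}

This is a form of disorder chaos. We deduce it from a tail bound, in the spirit of Chatterjee's link between chaos and superconcentration \cite{chatterjee}.

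Now draw $K$ independent uniform subsets of the sample, each of size $\lfloor\alpha n\rfloor$. Compute a rank-$r$ fit on each, and let $\bar B$ be their average.

\begin{theorem}\label{thm:ens}
(Test Error of the Ensemble) Under Assumption~\ref{ass}, for fixed $K\ge1$ and $r\gamma<\alpha<1$,
\[
\frac{\ErrR(\bar B)}{\sigma^2}\to\mathsf E_R(\gamma)+\frac1K\big\{\mathsf E_r(\gamma/\alpha)-\mathsf E_R(\gamma)\big\}\quad\text{in }L^1,
\qquad \mathsf E_R(\gamma)=\frac1{1-R\gamma}.
\]
\end{theorem}

The first term is the test error of the true-rank fit on the full sample. It involves neither $r$ nor $\alpha$. An upper bound on the rank is therefore enough to predict as well as least squares with the rank known.

\begin{remark}
The ensemble still overfits the training data. By convexity, its training error on the full sample is asymptotically at most $\sigma^2\{\alpha\mathsf T_r(\gamma/\alpha)+(1-\alpha)\mathsf E_r(\gamma/\alpha)\}$, which tends to $\sigma^2\mathsf T_r(\gamma)$ as $\alpha\uparrow1$. A large ensemble can thus combine the training error of rank $r$ with the test error of rank $R$. This is an instance of benign overfitting, a connection suggested in \cite{shi}.
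\end{remark}

\section{Numerical Illustration}
For $\nu=1/2$, the substitution $v=\sqrt{1-u}$ turns the objective in \eqref{eq:rho} into $(1+(M-1)v^2)/(1+v)$. Minimizing gives
\[
1-\rho=(\sqrt M-\sqrt{M-1})^2,\qquad\tau=2.
\]
The table evaluates the limits for $M=3$, $R=1$, $n=15d$ and $\sigma=1$. No simulation is involved.

\begin{center}
\begin{tabular}{lccc}
\toprule
Model & Training error & Test error & Ensemble test error, $K\to\infty$\\
\midrule
Rank 1 (true) & 0.800 & 1.25 & 1.25\\
Rank 3, CP or Tucker & 0.081 & 3.75 & 1.25\\
Correct linear, $9d$ parameters & 0.400 & 2.50 & 2.50\\
\bottomrule
\end{tabular}
\end{center}

A single rank-3 fit predicts worse than a linear model of the same size. After averaging, the order is reversed.

\section{Discussion}
A surplus tensor rank has an explicit cost for a single fit, and subsample averaging recovers all of it. These results concern global fits, and we make no claim that local algorithms reach them. The strong-signal condition is used to linearize the true components. Equal sides reduce the planted model to a scalar equation, and $M\ge3$ is used in Lemma~\ref{lem:scalar}. We have not treated a bounded nonzero signal, unequal sides, unequal Tucker ranks, or non-Gaussian designs.

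\appendix
\section*{Supplementary Material}
\section{Proofs and Technical Details}
We set $\sigma=1$ by scaling. We use Gaussian concentration, the Gaussian Poincar\'e and transport inequalities, the bounds of Dudley, Sudakov and Chevet, and the following four results.

\begin{itemize}
\item[(F1)] \emph{Gordon's inequality} \cite{gordon}. Let $\psi$ be continuous on a compact set of unit vectors $S$. Let $\W$ be a standard Gaussian matrix, let $G$ and $g$ be standard Gaussian vectors in its domain and target spaces, and let $z\sim N(0,1)$, all independent. Then $\max_S\{\psi(S)-\|\W S\|\}+z$ is stochastically dominated by $\max_S\{\psi(S)+\ip GS\}-\|g\|$.

\item[(F2)] \emph{Talagrand's positivity principle} \cite[Theorem 1]{panpos}. For each $\eta>0$, the unit sphere of any Euclidean space carries a random field $g$ with the following property. For every probability measure $\pi$, two independent draws from the measure proportional to $e^g\,d\pi$ have inner product at most $-\eta$ with probability at most $\eta$, averaged over $g$. The field is a mixture of centered Gaussian fields whose variances are bounded in terms of $\eta$ alone.

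\item[(F3)] \emph{Poisson--Dirichlet weights} \cite[Chapter 2]{panbook}. Let $(v_j)$ be such weights with parameter $\kappa\in(0,1)$. If $(\Omega_j)$ are i.i.d., positive, integrable and independent of the weights, then $\E\log\sum_jv_j\Omega_j=\kappa^{-1}\log\E\Omega_1^\kappa$.

\item[(F4)] \emph{Hopf--Lax formula} \cite[\S3.3.3, applied to $-f$]{evans}. Let $H$ be even, convex, $C^2$ and superlinear, with convex conjugate $H^*$. Let $f$ be Lipschitz on $[0,\infty)\times\mathbb R$ and convex in its second variable. If $\partial_tf=H(\partial_hf)$ almost everywhere, then $f(1,h)=\sup_v\{f(0,h+v)-H^*(v)\}$.
\end{itemize}

\subsection{Two Auxiliary Lemmas}
Fix $p$ large enough that $\TK_p$ contains all the differences and bounded sums of low-rank tensors used below. Let $\lambda_+$ be the maximum of $\|\X S\|/\sqrt n$ over unit $S\in\TK_p$. Let $\lambda_-$ be its minimum over unit $S\in\mathcal C_r$.

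\begin{lemma}\label{lem:iso}
(Restricted Isometry) We have $\Prob(\lambda_+>C+t)\le e^{-nt^2/2}$. If $r\gamma<1$, every fixed moment of $1/\lambda_-$ is bounded for large $n$.
\end{lemma}

\begin{proof}
Taking nets of cores and factors covers the unit sphere of $\TK_p$ by $(C/\delta)^{Cd}$ balls of radius $\delta$. The first claim follows from Dudley's bound, Chevet's bound and concentration.

For $\mathcal C_r$ the exponent is $rMd+O(1)\le(1-c)n$. Put $L=C+\sqrt{\log(1/\delta)}$. If $\lambda_-\le\delta$ and $\lambda_+\le L$, some point $S$ of a $\delta/L$-net has $\|\X S\|\le2\delta\sqrt n$. For a fixed unit $S$ this has probability at most $(C\delta)^n$. Hence, for all $\delta$ below a positive constant,
\[
\Prob(\lambda_-\le\delta)\le\delta^{n/2}+(CL/\delta)^{(1-c)n}(C\delta)^n\le2\delta^{cn/2}.\qedhere
\]
\end{proof}

For $0<\nu<1$ and $q$ as in \eqref{eq:rho}, put
\[
A=\frac Mq-M+1,\quad\theta=1-(1-q)^\nu,\quad w=\frac{\theta}{A(1-\theta)},\quad b=\frac\theta{q^M},\quad\mu^2=\frac{w(1-\rho)}{q^M}.
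\]
Then $\rho=A\theta$ and $w\rho=\theta^2/(1-\theta)$. Define
\[
J(u)=-u-\log(1-u),\qquad\mathsf H(x)=\tfrac12\{\mu^2x+J(bx)\},\qquad\Psi(u)=\mathsf H(u^M)-\tfrac\nu2J(u).
\]

\begin{lemma}\label{lem:scalar}
(The Scalar Problem) The minimizer $q$ is unique, and $q,\rho,b\in(0,1)$. On $[0,1)$ we have $\Psi\le0$, with equality exactly at $0$ and $q$.
\end{lemma}

\begin{proof}
Write $1-(1-u)^\nu=\sum_{j\ge1}t_ju^j$, where $t_j>0$ and $t_{j+1}/t_j=(j-\nu)/(j+1)$. The objective in \eqref{eq:rho} equals
\[
M\nu+\sum_{j\ge1}\frac{j+1-M-M\nu}{j+1}\,t_ju^j.
\]
Its derivative starts negative and has one sign change among its coefficients, so it has at most one zero in $(0,1)$. The objective equals $1$ at $u=1$ and is smaller just to the left. Thus $q$ is unique and interior, and $0<\rho<1$.

Stationarity reads $\nu q^2/(1-q)=Mw$, which also gives $\nu q=w(A-1)$. Therefore
\[
2\Psi(q)=w(1-\rho)-\theta+\nu q=wA(1-\theta)-\theta=0,\qquad
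2q\Psi'(q)=M\{w(1-\rho)+w\rho\}-Mw=0.
\]
With $x=u^M$, the derivative $\Psi'(u)$ has the sign of
\[
D=M\Big(\mu^2+\frac{b^2x}{1-bx}\Big)-\nu g_0,\qquad g_0=\frac{u^{2-M}}{1-u}.
\]
Let $g_1=(1-x)g_0=u^{2-M}+\dots+u^{-1}+1+u$. It is strictly decreasing on $(0,1)$ because $M\ge3$.

Suppose $b\ge1$. Since $\mu^2/b=(1-\rho)/(A-\rho)\le1$, the function
\[
(1-x)D=M\mu^2+Mx\Big(b^2\frac{1-x}{1-bx}-\mu^2\Big)-\nu g_1
\]
is strictly increasing for $u\in(0,q]$. It vanishes at $q$, so $\Psi'<0$ on $(0,q)$. This contradicts $\Psi(0)=\Psi(q)$. Hence $b<1$.

Now $(1-bx)D$ is an affine function of $x$ minus $\nu\{bg_1+(1-b)g_0\}$. The function $g_1$ is strictly convex in $x\in(0,1)$, because negative powers are convex and $x^{-1/M}+x^{1/M}$ is strictly convex there. The function $1/g_0=x^{1-2/M}-x^{1-1/M}$ is positive and concave, because $2(M-2)\ge M-1$. So $g_0$ is convex.

It follows that $(1-bx)D$ is strictly concave in $x$ and tends to $-\infty$ at both ends. Thus $\Psi'$ has at most two zeros in $(0,1)$, and $\Psi<0$ at the first. The point $q$ must be the second zero, and the signs of $\Psi'$ are $-,+,-$. This proves the claim.
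\end{proof}

\subsection{Proof of Lemma \ref{lem:fit}}
\paragraph{Step 1: the planted model.}
Let $V_1,\dots,V_M$ be independent uniform $d\times k$ matrices with orthonormal columns $x_{mj}$. Define the unit tensor
\[
T=T(V_1,\dots,V_M)=k^{-1/2}\sum_{j\le k}x_{1j}\circ\dots\circ x_{Mj}.
\]
Let $\ell$ be the density of $N(\mu,1-b)$ with respect to $N(0,1)$. It is positive and bounded, since $0<b<1$. Given $V$, draw $X_1,X_2,\dots$ independently with density $\ell(\ip XT)$ with respect to the standard Gaussian law. Also observe $Y_m(h)=\sqrt d\,hV_m+\mathsf B_m(h)$, where the $\mathsf B_m$ are independent matrix Brownian motions.

Let $\mathcal F_{i,h}$ be generated by $X_1,\dots,X_i$ and by $Y$ up to time $h$. Let $D_i(h)$ be the relative entropy of these observations with respect to pure noise, and let $\bar V_m=\E[V_m\mid\mathcal F_{i,h}]$. The model is invariant under permuting modes, permuting components, and changing the sign of one component in two modes. Hence $\E\bar V_m^\top\bar V_m=q_i(h)I_k$ for a scalar $q_i(h)\in[0,1]$ that is nondecreasing in $h$. The I-MMSE identity gives
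\begin{equation}\label{eq:immse}
D_i'(h)=\tfrac12kMd\,q_i(h).
\end{equation}
Conditionally independent draws from the posterior are called replicas.

\paragraph{Step 2: concentration of overlaps.}
Fix $\varepsilon>0$ and $h\ge0$, let $i=O(n)$, and put $\delta=q_i(h+\varepsilon)-q_i(h)$. We show that two replicas satisfy
\begin{equation}\label{eq:overlap}
\E\|V_m^\top V_m'-q_i(h)I_k\|\le C\sqrt\delta+o(1).
\end{equation}
Fix a unit $a\in\mathbb R^k$ and let $x=V_ma$. Starting from $\mathcal F_{i,h}$, continue to observe only $Y_m(t)a$ for $t\in[h,h+\varepsilon]$. Let $\bar x_t$ and $\Sigma_t$ be the posterior mean and covariance of $x$. Let $Z_t$ be the likelihood ratio of all observations up to that point. These observations are $\mathcal F_{i,h+\varepsilon}$-measurable, so $\E\|\bar x_t-\bar x_h\|^2\le\delta$. With $\mathsf B$ the innovation Brownian motion, the filtering equations are
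\[
d\bar x_t=\sqrt d\,\Sigma_t\,d\mathsf B_t,\qquad d\log Z_t=\tfrac d2\|\bar x_t\|^2dt+\sqrt d\,\ip{\bar x_t}{d\mathsf B_t}.
\]
The first gives $\E\|\Sigma_t\|^2\le1/(d\varepsilon)$ for some $t$. By the law of total covariance,
\begin{equation}\label{eq:cov}
\E\|\Sigma_h\|_{\rm op}\le(d\varepsilon)^{-1/2}+\delta.
\end{equation}

Next, $\operatorname{Var}\log Z_t=O(n)$. Indeed, by rotation invariance the conditional law of $Z_t$ given $V$ does not depend on $V$. Given $V$, the variable $Z_t$ is a function of finitely many Gaussian observations with bounded covariance. Since $(\log\ell)'$ is affine, the squared gradient of $\log Z_t$ is at most $C\{n+\max_{V'}\sum_{j\le i}\ip{X_j}{T(V')}^2\}$. This has mean $O(n)$ by Lemma~\ref{lem:iso}, as planting changes each $X_j$ in one direction only. The Poincar\'e inequality gives the variance bound.

The second filtering equation now shows that $\varepsilon^{-1}\int_h^{h+\varepsilon}\|\bar x_t\|^2dt$ has variance $o(1)$. This average is within $2\sqrt\delta$ of $\|\bar x_h\|^2$ in $L^1$. Thus $\E\big|\|\bar V_ma\|^2-q_i(h)\big|\le4\sqrt\delta+o(1)$. Polarization gives \eqref{eq:overlap} with $\bar V_m^\top\bar V_m$ in place of $V_m^\top V_m'$. Finally, for columns $x,x'$ of two replicas,
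\[
\ip x{x'}-\ip{\bar x}{\bar x'}=\ip{x-\bar x}{x'}+\ip{\bar x}{x'-\bar x'},
\]
and \eqref{eq:cov} bounds the second moment of each term. This proves \eqref{eq:overlap}.

\paragraph{Step 3: adding one observation.}
Write $[\,\cdot\,]$ for the average over replicas given $\mathcal F_{i,h}$. The conditional density of $X_{i+1}$ is $\zeta=[\ell(\ip XT)]$, so
\[
D_{i+1}(h)-D_i(h)=\E\,\zeta\log\zeta,
\]
where $X$ is standard Gaussian and independent of $\mathcal F_{i,h}$.

Suppose that along some sequence all $V_m^\top V_m'$ tend to $uI_k$ in probability. Then $\ip T{T'}\to\xi:=u^M$. Each moment of the bounded variable $\zeta$ is the mean of a continuous function of the Gram matrix of finitely many replicas. So $\zeta$ converges in law to
\[
\zeta_\xi(\omega)=\E[\ell(\omega+z)\mid\omega],\qquad \omega\sim N(0,\xi),\ z\sim N(0,1-\xi)\text{ independent}.
\]
This is the density of $N(\mu\xi,\xi(1-b\xi))$ with respect to $N(0,\xi)$. Consequently
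\begin{equation}\label{eq:inc}
D_{i+1}(h)-D_i(h)\to\mathsf H(u^M).
\end{equation}

\paragraph{Step 4: the planted model is at its threshold.}
The increments of $D_i$ in $i$ are bounded. Together with \eqref{eq:immse}, this shows that every subsequence of $D_{\lfloor tn\rfloor}(h)/n$ has a locally uniform limit point $f(t,h)$. The limit is Lipschitz, and it is convex and nondecreasing in $h$.

Where $\partial_hf$ exists, convexity gives $q_{\lfloor tn\rfloor}(h)\to2\partial_hf/\nu$. It also gives $\delta\to0$ as $n\to\infty$ and then $\varepsilon\to0$. So \eqref{eq:overlap} and \eqref{eq:inc} apply at such points. Summing the increments and using dominated convergence, we obtain
\[
\partial_tf=\mathsf H\big((2\partial_hf/\nu)^M\big)\quad\text{almost everywhere}.
\]

For the initial condition, $D_0(h)=kMdh/2-I(V;Y(h))$. If $\sqrt d\,V_m$ were standard Gaussian, the mutual information would be $\frac12kMd\log(1+h)$. The polar decomposition couples $\sqrt d\,V_m$ to a standard Gaussian matrix with mean squared distance $O(1)$. Along a linear interpolation $N_t$ of two inputs to a unit-noise Gaussian channel, the mutual information has derivative $\E\ip{N_t-\E[N_t\mid\text{output}]}{\dot N_t}$; compare \cite{wu}. Here this derivative is $O(\sqrt d)$. Therefore
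\[
f(0,h)=\tfrac\nu2\{h-\log(1+h)\}=\tfrac\nu2\sup_{0\le u<1}\{hu-J(u)\}.
\]

Extend $f$ evenly in $h$. Extend $H(v)=\mathsf H(|2v/\nu|^M)$ beyond $|v|\le\nu/2$ so that it meets the conditions of (F4). Applying (F4) and exchanging the two suprema yields
\[
f(1,h)=\sup_{0\le u<1}\{\Psi(u)+\nu hu/2\},\qquad h\ge0.
\]
By Lemma~\ref{lem:scalar}, $f(1,0)=0$, so
\begin{equation}\label{eq:quiet}
D_n(0)=o(n).
\end{equation}
For almost every $h>0$, the value $u_h=2\partial_hf(1,h)/\nu$ is the maximizer. Comparison with $u=q$ shows that $u_h\ge q$ and $\Psi(u_h)\ge-\nu h/2$. Hence $u_h\to q$ as $h\downarrow0$. By \eqref{eq:overlap} and a diagonal argument, there are $h_n\to0$ such that replicas given $\mathcal F_{n-1,h_n}$ satisfy
\begin{equation}\label{eq:q}
V_m^\top V_m'\to qI_k\quad\text{in probability}.
\end{equation}

\paragraph{Step 5: the posterior factors give a good fit.}
Let $\hat T=T(\bar V_1,\dots,\bar V_M)\in\CP_k$, with the means taken given $\mathcal F_{n,h_n}$. It is an average of unit tensors, so $\|\hat T\|\le1$. Take replicas $V^1,\dots,V^M$ given $\mathcal F_{n-1,h_n}$, and put $T^a=T(V^a)$ and $T^\sharp=T(V^1_1,\dots,V^M_M)$. By Bayes' rule,
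\[
\ip{X_n}{\hat T}=\frac{\Upsilon}{\zeta^M},\qquad\Upsilon=\Big[\ip{X_n}{T^\sharp}\prod_{a\le M}\ell(\ip{X_n}{T^a})\Big].
\]
Let $\xi=q^M$. By \eqref{eq:q}, $\ip{T^\sharp}{T^a}\to q^{M-1}$. Every other inner product between distinct tensors of this kind, within or across independent groups of replicas, tends to $\xi$.

First let $X_n$ be standard Gaussian. In the limit, the projections have the form $\omega+z^\sharp$ and $\omega+z_a$. Here $\omega\sim N(0,\xi)$ is common to all groups, and the remaining Gaussian terms are independent of $\omega$ and across groups. The $z_a$ are independent $N(0,1-\xi)$, and $\operatorname{Cov}(z^\sharp,z_a)=q^{M-1}-\xi=\xi(A-1)/M$. The mixed moments of $(\zeta,\Upsilon)$ converge as in Step 3. They determine the law, because $\zeta$ is bounded and $\Upsilon$ is uniformly sub-Gaussian. Gaussian integration by parts identifies the limit as
\[
\big(\zeta_\xi,\ \omega\zeta_\xi^M+\xi(A-1)\zeta_\xi'\zeta_\xi^{M-1}\big).
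\]

The planted law of $X_n$ is obtained by weighting with $\zeta$. Under this weight, $\omega=\mu\xi+\omega_0$ with $\omega_0\sim N(0,\xi(1-\theta))$, and $(\log\zeta_\xi)'=\mu-\theta\omega_0/\{\xi(1-\theta)\}$. Thus
\begin{equation}\label{eq:law}
\ip{X_n}{\hat T}\ \Rightarrow\ \mu\xi A+\frac{1-\rho}{1-\theta}\,\omega_0 .
\end{equation}
Moments converge as well. Indeed, Jensen's inequality gives
\[
|\ip{X_n}{\hat T}|\le\log\big[e^{|\ip{X_n}{T^\sharp}|}\big]+M\log(\sup\ell/\zeta),
\]
and both terms have bounded moments of every order under the weight $\zeta$.

The limit in \eqref{eq:law} has squared mean $\xi\rho(1-\rho)/(1-\theta)$ and variance $\xi(1-\rho)^2/(1-\theta)$. Its squared mean is therefore $\rho$ times its second moment. So there is a constant $t$ with $\E(1-t\ip{X_n}{\hat T})^2\to1-\rho$. By exchangeability, $\E\|\mathbf 1-t\X\hat T\|^2=n(1-\rho)+o(n)$ in the planted model.

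\paragraph{Step 6: removing the planted tensor.}
The function $\Phi(\X)=\inf\{\|\mathbf 1-\X S\|:S\in\CP_k,\ \|S\|\le|t|\}$ is $|t|$-Lipschitz. By the transport inequality and \eqref{eq:quiet}, its means under the planted and standard Gaussian laws differ by at most $|t|\sqrt{2D_n(0)}=o(\sqrt n)$. Step 5 and Gaussian concentration complete the proof.\qed

\subsection{Proof of Lemma \ref{lem:core}}
Take $\delta$-nets of the unit cores $Z$ and of the frames $V_m$. A unit element of $\mathcal C_k$ differs from a net element by a telescoping sum of $M+1$ elements of $\mathcal C_k$, each of norm at most $\delta$. So the maximum in the lemma is at most $(1-(M+1)\delta)^{-1}$ times the maximum over the net. The number of cores in the net does not depend on $d$. It therefore suffices to prove the bound for one fixed unit core $Z$ and a set $\mathcal V$ of at most $e^{C_0d}$ tuples of frames, and then to let $\delta\to0$.

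Let $\Omega_m$ be the lower right $k\times k$ block of $Z_{(m)}Z_{(m)}^\top$. With independent standard Gaussian $z\in\mathbb R$ and $g_m\in\mathbb R^{kd+1}$, set
\[
H(V)=\ip G{Z\times([U_m,V_m])}+\sqrt{M-1}\,z,\qquad
L(V)=\sum_m\big\langle g_m,\big(V_m\Omega_m^{1/2},\sqrt{1-\tr\Omega_m}\big)\big\rangle.
\]
Put $Q_m=V_m^\top V_m'$, and let $\mathbf Q_m$ multiply mode $m$ of a core by $\operatorname{diag}(I_R,Q_m)$. The covariance of $H$ minus that of $L$ is
\[
D(Q)=\Big\langle Z,\Big(\prod_m\mathbf Q_m+(M-1)I-\sum_m\mathbf Q_m\Big)Z\Big\rangle.
\]
It vanishes when $V=V'$. If every $Q_m$ is symmetric positive semidefinite, then $D(Q)\ge0$, because the $\mathbf Q_m$ commute and $\prod x_m\ge1-\sum(1-x_m)$ on $[0,1]^M$.

Fix $\eta>0$. At each tuple of contractions with $D\le-\eta$, there are an index $m$ and a unit $a\in\mathbb C^k$ with $a^*Q_ma\notin[0,\infty)$. Then $\operatorname{Re}\{(a^*Q_ma)^j\}<0$ for some integer $j\ge1$. By compactness there are finitely many such kernels and an $\eta'>0$, independent of $d$, such that $D\le-\eta$ forces one kernel below $-\eta'$. Each kernel is the real inner product of the unit vectors $(V_ma)^{\otimes j}$ and $(V_m'a)^{\otimes j}$. Let $g(V)$ be the sum of independent fields from (F2), one for each kernel. Applying (F2) to each field conditionally on the others, we can ensure the following. For any measure on $\mathcal V$ tilted by $e^g$, two independent draws have $D\le-\eta$ with probability at most $\eta$.

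Take the weights $(v_j)$ of (F3) and independent copies $H_j,L_j$. Define
\[
\varphi(t)=\E\log\sum_jv_j\sum_{V\in\mathcal V}\exp\Big\{\frac\beta\kappa\big(\sqrt t\,H_j(V)+\sqrt{1-t}\,L_j(V)\big)+g(V)\Big\}.
\]
Gaussian integration by parts gives
\[
\varphi'(t)=-\frac{\beta^2}{2\kappa^2}\,\E\big(1_{j=j'}D(Q)\big)\le\frac{C\eta\beta^2}{\kappa^2},
\]
where $(j,V)$ and $(j',V')$ are independent draws from the Gibbs measure and $C$ depends only on $M$. By Jensen's inequality, deleting $g$ changes $\varphi$ by $O(1)$. Applying (F3) at both endpoints, we get
\[
\log\E e^{\beta\max H}\le\log\E e^{\beta\max L}+\kappa C_0d+C\eta\beta^2/\kappa+O(1).
\]
The error terms are $o(d)$ on letting $d\to\infty$, then $\eta\to0$, then $\kappa\to0$. Finally, $\max L\le\sum_m\|g_m\|$ and $\beta\|g_m\|\le\beta^2/(2u)+u\|g_m\|^2/2$. Hence
\[
\log\E e^{\beta\max L}\le\frac{M\beta^2}{2u}-\frac{M(kd+1)}2\log(1-u).
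\]
Subtracting the contribution $(M-1)\beta^2/2$ of $z$ proves the lemma.\qed

\subsection{Angles Between Fits and Noise}
Let $\W$ be a standard Gaussian design with $n'$ rows, where $kMd/n'\to\nu\in(0,1)$. Fix a nonzero $e\in\mathbb R^{n'}$ and a closed cone $\mathcal S\subset\mathcal C_k$. Let $\vartheta_S$ be the angle between $\W S$ and $e$.

\begin{lemma}\label{lem:angle}
(Near-Optimal Directions)
\begin{itemize}
\item[(a)] For fixed $\delta>0$, $\ \Prob\big(\sup_{\mathcal S}\cos\vartheta_S\ge\sqrt\rho+\delta\big)\le\exp\{-n'\sqrt w\,\delta+o(n')\}$.
\item[(b)] Let $\delta_n\to0$, and let $\mathcal N$ be the set of unit $S\in\mathcal S$ with $\cos\vartheta_S\ge\sqrt\rho-\delta_n$. Then $\|\W S\|^2/n'\to(1-\rho)/(1-\theta)$ in probability, uniformly on $\mathcal N$. At every fixed radius, the logarithm of the covering number of $\mathcal N$ is $o_p(n')$.
\end{itemize}
\end{lemma}

\begin{proof}
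Rotate $e$ to the first axis. Let $G_0$ be the first row of $\W$, and let $\W_1$ hold the other rows. For $\vartheta\in(0,\pi/2)$ define, with maxima over unit $S\in\mathcal S$,
\[
\Gamma(\vartheta)=\max_S\{\sin\vartheta\,\ip{G_0}S-\cos\vartheta\,\|\W_1S\|\}=\max_S\|\W S\|\sin(\vartheta-\vartheta_S).
\]
Put $a=\cos\vartheta$ and $\beta=\sqrt{wn'}$. Applying (F1) conditionally on $G_0$ gives
\[
\E e^{\beta\Gamma(\vartheta)}\le e^{-a^2\beta^2/2}\ \E e^{\beta\max_S\ip GS}\ \E e^{-a\beta\|g\|},\qquad g\sim N(0,I_{n'-1}).
\]
Use Lemma~\ref{lem:core} with $u=q$, and Laplace's method for $\|g\|$. The right side is at most $\exp\{n'\Lambda(a)+o(n')\}$, where
\[
\Lambda(a)=\tfrac12wA-\tfrac12\log(1-\theta)+\max_{x>0}\big\{\tfrac12+\log x-\tfrac12(x+a\sqrt w)^2\big\}.
\]
The maximizer solves $1/x=x+a\sqrt w$, so $\Lambda'(a)=-\sqrt w/x\le-\sqrt w$. At $a=\sqrt\rho$ the maximizer is $x=\sqrt{1-\theta}$, and substitution gives $\Lambda(\sqrt\rho)=0$. The event in (a) implies $\Gamma(\vartheta)\ge0$ for $a=\sqrt\rho+\delta$. Markov's inequality proves (a).

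Markov's inequality also gives $\Gamma(\vartheta)/\sqrt{n'}\le\Lambda(\cos\vartheta)/\sqrt w+o_p(1)$. Let $\cos\vartheta_*=\sqrt\rho$. By (a), $\vartheta_S\to\vartheta_*$ uniformly on $\mathcal N$. Taking $\vartheta=\vartheta_*\pm\delta$, we obtain
\[
\pm\frac{\|\W S\|}{\sqrt{n'}}\sin\delta\le\pm\delta\sqrt{\frac{1-\rho}{1-\theta}}+O(\delta^2)+o_p(1)
\]
uniformly on $\mathcal N$. Letting $\delta\to0$ proves the first part of (b).

For the second part, replace $G_0$ by $\sqrt{1-\eta^2}\,G_0+\eta G$, with $G$ an independent standard Gaussian tensor. This preserves the law of $\Gamma(\vartheta_*)$, which is therefore still at most $o_p(\sqrt{n'})$. On $\mathcal N$, the original objective is at least $-o_p(\sqrt{n'})$. Hence $\sup_{\mathcal N}\ip GS\le C\eta\sqrt{n'}+o_p(\sqrt{n'})$ for each fixed $\eta$. By concentration in $G$, the Gaussian width of $\mathcal N$ is $o_p(\sqrt{n'})$. Sudakov's bound completes the proof.
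\end{proof}

\subsection{Proof of Theorems \ref{thm:cp} and \ref{thm:tucker}}
Write $\hat\Delta=\hat B_r-B$ and $\RSS(\Delta)=\|\epsilon-\X\Delta\|^2$. Since $\hat\Delta\in\mathcal C_r$ and $\RSS(\hat\Delta)\le\|\epsilon\|^2+1$,
\begin{equation}\label{eq:bounded}
\|\hat\Delta\|\le\frac{2\|\epsilon\|+1}{\sqrt n\,\lambda_-}.
\end{equation}
By Lemma~\ref{lem:iso}, both errors are uniformly integrable. It suffices to prove convergence in probability.

\paragraph{Step 1: linearizing the true components.}
Let $P_m=U_mU_m^\top$, and define
\[
\mathcal L=\Big\{\sum_mB\times_mN_m:\ N_m=(I-P_m)N_mP_m\Big\},\qquad\mathcal S=\mathcal C_k\cap\mathcal L^\perp.
\]
The $M$ summands are orthogonal, and $\dim\mathcal L=MR(d-R)=\phi n+o(n)$. If $R=0$, then $\mathcal L=\{0\}$ and $\mathcal S=\TK_r$, so this step is not needed.

We claim that if $T\in\TK_r$ and $\Delta=T-B$ has $\eta:=\|\Delta\|/s<1$, then
\begin{equation}\label{eq:lin}
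\operatorname{dist}(\Delta,\mathcal L+\mathcal S)\le C\|\Delta\|^2/s.
\end{equation}
Let $\Pi_m$ project onto an $r$-dimensional space containing the columns of $T_{(m)}$. Since $(I-\Pi_m)B_{(m)}=-(I-\Pi_m)\Delta_{(m)}$, we have $\|(I-\Pi_m)P_m\|_{\rm op}\le\eta$. So the vectors in the range of $\Pi_m$ that are orthogonal to $U_m$ form a space of dimension $k$. Let $\Pi_m'$ project onto the span of this space and $U_m$. The two projections have equal rank, and $(I-\Pi_m)\Pi_m'=(I-\Pi_m)P_m$. Hence $\|\Pi_m-\Pi_m'\|_{\rm op}\le\eta$, and
\[
\Delta=\Delta\times(\Pi_m)+B\times(\Pi_m)-B=\Delta\times(\Pi_m')-\sum_mB\times_m(I-\Pi_m)+O\big(\eta\|\Delta\|+\eta^2\|B\|\big).
\]
The main terms lie in $\mathcal L+\mathcal E$, where $\mathcal E\subset\mathcal C_k$ is the tensor product of the ranges of the $\Pi_m'$. Projection onto the $m$th summand of $\mathcal L$ multiplies the mode-$m$ unfolding by $I-P_m$ on the left, and by the projection onto the row space of $B_{(m)}$ on the right. This preserves $\mathcal E$. So $\mathcal L+\mathcal E\subset\mathcal L+\mathcal S$, which proves \eqref{eq:lin}.

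Conversely, let $F=\sum_mB\times_mN_m\in\mathcal L$ be bounded, and let $S\in\CP_k$. Then $\|N_m\|\le\|F\|/s$, so
\begin{equation}\label{eq:feasible}
B\times(I+N_m)+S=B+F+S+O(1/s).
\end{equation}
The left side lies in $\TK_r$. It lies in $\CP_r$ when $B\in\CP_R$.

\paragraph{Step 2: training error.}
Let $\X_{\mathcal L}$ be the restriction of $\X$ to $\mathcal L$, with pseudoinverse $\X_{\mathcal L}^+$. Put $n'=n-\dim\mathcal L$, so that $kMd/n'\to\nu$. Let the $n'$ rows of $O$ be an orthonormal basis for the orthogonal complement of the range of $\X_{\mathcal L}$. Set $e=O\epsilon$ and $\W=O\X|_{\mathcal L^\perp}$. Given $(\X_{\mathcal L},\epsilon)$, the design $\W$ is standard Gaussian. Also $\|e\|^2/n'\to1$. For $F\in\mathcal L$ and $S\in\mathcal S$,
\begin{equation}\label{eq:split}
\RSS(F+S)=\|e\|^2\sin^2\vartheta_S+\big(\|\W S\|-\|e\|\cos\vartheta_S\big)^2+\|\X(F-F_S)\|^2,
\end{equation}
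where $F_S=\X_{\mathcal L}^+(\epsilon-\X S)$.

Assume $k\ge1$. Rotate and rescale $e$ to $\mathbf 1$, and apply Lemma~\ref{lem:fit} to tensors whose factors are orthogonal to the $U_m$. This gives a bounded $S\in\CP_k\cap\mathcal S$ with $\RSS(F_S+S)\le n'(1-\rho)+o_p(n)$ and $\|F_S\|=O_p(1)$. By \eqref{eq:feasible} and the bound on $\lambda_+$, the same upper bound holds for $\RSS(\hat\Delta)$.

By \eqref{eq:bounded} and \eqref{eq:lin}, $\hat\Delta=\tilde F+\tilde S+o_p(1)$ with $\tilde F\in\mathcal L$ and $\tilde S\in\mathcal S$. The two residual sums of squares differ by $o_p(n)$. Since $\mathcal S=-\mathcal S$, Lemma~\ref{lem:angle}(a) shows that the first term of \eqref{eq:split} is always at least $n'(1-\rho)-o_p(n)$. This proves the limit of the training error. It also forces
\begin{equation}\label{eq:near}
\cos\vartheta_{\tilde S}\to\sqrt\rho,\qquad\|\W\tilde S\|^2/n'\to\rho,\qquad\tilde F=F_{\tilde S}+o_p(1).
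\end{equation}

\paragraph{Step 3: test error.}
If $\delta_n\to0$ slowly enough, then $\tilde S/\|\tilde S\|\in\mathcal N$ with probability tending to one. Lemma~\ref{lem:angle}(b) and \eqref{eq:near} give $\|\tilde S\|^2\to\rho(1-\theta)/(1-\rho)=\tau$. Write
\begin{equation}\label{eq:decomp}
\hat\Delta=\Delta_0+\Xi+o_p(1),\qquad\Delta_0=\X_{\mathcal L}^+\epsilon,\qquad\Xi=\tilde S-\X_{\mathcal L}^+\X\tilde S.
\end{equation}
The matrix $(\X_{\mathcal L}^\top\X_{\mathcal L})^{-1}$ has operator norm at most $C/n$ with probability tending to one, and its trace tends to $\phi/(1-\phi)$. So $\|\Delta_0\|^2\to\phi/(1-\phi)$.

Condition on $(\X_{\mathcal L},\epsilon,\W)$, which determines $\mathcal N$. For each fixed unit $S\in\mathcal L^\perp$, the vector $\X_{\mathcal L}^+\X S$ is then centered Gaussian with covariance $(\X_{\mathcal L}^\top\X_{\mathcal L})^{-1}$. Its squared norm and its inner product with $\Delta_0$ are within any fixed distance of $\phi/(1-\phi)$ and $0$, except with probability $e^{-cn}$. A union bound over the nets of Lemma~\ref{lem:angle}(b), together with the bound on $\lambda_+$, makes this uniform over $\mathcal N$. Therefore
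\[
\|\Xi\|^2\to\frac\tau{1-\phi},\qquad\ip\Xi{\Delta_0}\to0,\qquad1+\|\hat\Delta\|^2\to\frac{1+\tau}{1-\phi}.
\]

If $k=0$, then $\mathcal S$ is a linear space of bounded dimension. So $\cos\vartheta_S\to0$ and $\|\W S\|^2/(n'\|S\|^2)\to1$ uniformly. Step 2 with $S=0$ gives $\tilde S=o_p(1)$. Thus \eqref{eq:main} holds, and \eqref{eq:decomp} holds with $\Xi=0$. The last sentence of Theorem~\ref{thm:tucker} is proved next.\qed

\subsection{Proof of Proposition \ref{prop}}
The argument covers both model classes. For $r>R$ we have $\rho,\tau>0$, so the limiting optimism exceeds its value at $R$.

For $1\le r<R$, let $\delta$ be the distance from $B$ to the class. Then $\delta\ge s$ and $\ErrR\ge1+\delta^2$. For any nonzero $T$ in the class, the tensors $T\times_1N$ form a linear space inside the class, of dimension between $d$ and $rd$. Least squares on this space has expected residual sum of squares at most $(n-d)(1+\|B-T\|^2)$. Taking the infimum over $T$ gives $\mathrm{OptR}\ge s^2d/n\to\infty$.

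For AIC, we use Bernoulli's inequality, the bound $\log\frac1{1-q}\ge\frac{2q}{2-q}$, and $A>\frac{2-q}q$. These give
\[
-\log(1-\rho)\ge-A\log(1-\theta)=\nu A\log\frac1{1-q}>2\nu\ge2k\gamma.
\]
The AIC at $r$ minus the AIC at $R$, divided by $n$, therefore tends to $\log(1-\rho)+2k\gamma<0$.\qed

\subsection{Proof of Lemma \ref{lem:chaos}}
By \eqref{eq:decomp} at ranks $r$ and $R$, we may assume $k\ge1$, and we must show that $\ip\Theta\Xi\to0$. For any data set define
\[
\mathcal R=\frac{\inf_{\mathcal L+\mathcal S}\RSS}{\min_{\mathcal L}\RSS}=1-\sup_{\mathcal S}\cos^2\vartheta_S.
\]
Lemma~\ref{lem:angle}(a) gives $\Prob(\mathcal R\le1-\rho-t)\le e^{-ctn+o(n)}$ for fixed $t>0$, with $c$ independent of $t$. The exponent is linear in $t$. We show that a predictable $\Xi$ would produce such a deviation at a quadratic cost.

Fix a small $\eta>0$, and replace $X_i$ by $X_i+\eta\epsilon_i\Theta$ for $i\in\mathcal P$. Given $\mathcal P$, $\epsilon$, $\Theta$ and the other observations, this is a Gaussian shift. So the new data law has relative entropy at most $\eta^2n/2$ with respect to the old one. Let $\epsilon_{\mathcal P}$ agree with $\epsilon$ on $\mathcal P$ and vanish elsewhere. The new residual sum of squares is
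\begin{equation}\label{eq:tilt}
\RSS^\eta(\Delta)=\RSS(\Delta)-2\eta\ip\Theta\Delta\ip{\epsilon_{\mathcal P}}{\epsilon-\X\Delta}+\eta^2\ip\Theta\Delta^2\|\epsilon_{\mathcal P}\|^2.
\end{equation}

Take $\Delta=\Delta_0$ or $\Delta=\Delta_0+\Xi$, computed from the old data. In both cases $\ip\epsilon{\epsilon-\X\Delta}=\RSS(\Delta)+o_p(n)$, by the normal equations and \eqref{eq:near}. The set $\mathcal P$ is independent of these data. Given the data and $|\mathcal P|$, the variance of $\ip{\epsilon_{\mathcal P}}{\epsilon-\X\Delta}$ is at most $\RSS(\Delta)\max_i\epsilon_i^2=o_p(n^2)$. Hence $\ip{\epsilon_{\mathcal P}}{\epsilon-\X\Delta}=\pi\RSS(\Delta)+o_p(n)$.

Evaluating \eqref{eq:tilt} at $\Delta_0+\Xi$ gives
\[
\inf_{\mathcal L+\mathcal S}\RSS^\eta\le n'(1-\rho)\{1-2\eta\pi\ip\Theta{\Delta_0+\Xi}\}+C\eta^2n+o_p(n).
\]
For $F\in\mathcal L$, moving from $\Delta_0$ to $\Delta_0+F$ increases the first two terms of \eqref{eq:tilt} by at least $cn\|F\|^2-C\eta n(\|F\|+\|F\|^2)$, with probability tending to one. For small $\eta$ this is at least $-C\eta^2n$. Thus
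\[
\min_{\mathcal L}\RSS^\eta\ge n'\{1-2\eta\pi\ip\Theta{\Delta_0}\}-C\eta^2n-o_p(n).
\]
The ratio for the new data therefore satisfies
\[
\mathcal R^\eta\le(1-\rho)\{1-2\eta\pi\ip\Theta\Xi\}+C\eta^2+o_p(1).
\]

Suppose that $\Prob(\ip\Theta\Xi\ge\delta)\ge\delta$ along a subsequence, for some $\delta>0$. For small $\eta$, the event $\{\mathcal R\le(1-\rho)(1-\eta\pi\delta)\}$ eventually has probability at least $\delta/2$ under the new law. Under the old law its probability is at most $e^{-c'\eta n}$, with $c'$ independent of $\eta$. The entropy inequality gives
\[
\eta^2n/2\ge(\delta/2)\,c'\eta n-\log2,
\]
which is false for small $\eta$ and large $n$. Applying the same argument to $-\Theta$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:ens}}
Let $\hat\Delta_j$ be the error of the fit on the $j$th subset $\mathcal I_j$, and let $\Delta_{0,j}$ be its linear part in \eqref{eq:decomp}. Theorems~\ref{thm:cp} and~\ref{thm:tucker} give $1+\|\hat\Delta_j\|^2\to\mathsf E_r(\gamma/\alpha)$.

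Apply Lemma~\ref{lem:chaos} to the sample $\mathcal I_1$, with $\mathcal P=\mathcal I_1\setminus\mathcal I_2$, $\pi=1-\alpha$, and $\Theta$ the direction of $\hat\Delta_2$. Then apply it to $\mathcal I_2$, with $\mathcal P=\mathcal I_2\setminus\mathcal I_1$ and $\Theta$ the direction of $\Delta_{0,1}$. This gives
\[
\ip{\hat\Delta_1}{\hat\Delta_2}=\ip{\Delta_{0,1}}{\Delta_{0,2}}+o_p(1).
\]
The right side involves only linear regression on $\mathcal L$, and it tends to $\phi/(1-\phi)$ \cite{lejeune,patil}. We recall the calculation for $\phi>0$.

Let $x_i$ be the projection of $X_i$ onto $\mathcal L$, and let $\Sigma_j=\sum_{i\in\mathcal I_j}x_ix_i^\top$. Then $\tr\Sigma_j^{-1}\to\chi:=\phi/(\alpha-\phi)$. Given the design and the subsets, the inner product has variance $O_p(1/n)$ and mean $\sum_{i\in\mathcal I_1\cap\mathcal I_2}a_i$, where $a_i=x_i^\top\Sigma_1^{-1}\Sigma_2^{-1}x_i$. By the Sherman--Morrison formula and concentration of quadratic forms, uniformly in $i$,
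\[
\frac{a_i}{\tr(\Sigma_1^{-1}\Sigma_2^{-1})}\to\begin{cases}(1+\chi)^{-2},&i\in\mathcal I_1\cap\mathcal I_2,\\(1+\chi)^{-1},&i\in\mathcal I_1\setminus\mathcal I_2.\end{cases}
\]
These two sets make up fractions $\alpha$ and $1-\alpha$ of $\mathcal I_1$ in the limit, and $\sum_{i\in\mathcal I_1}a_i=\tr\Sigma_2^{-1}\to\chi$. So the mean tends to
\[
\frac{\alpha\chi}{\alpha+(1-\alpha)(1+\chi)}=\frac\phi{1-\phi}.
\]
Hence $1+\ip{\hat\Delta_j}{\hat\Delta_{j'}}\to\mathsf E_R(\gamma)$ for $j\ne j'$. Expanding $1+\|K^{-1}\sum_j\hat\Delta_j\|^2$ gives the stated limit in probability, and \eqref{eq:bounded} gives convergence in $L^1$.\qed

\end{document}
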